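\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\def\qed{\hfill $\Box$\medskip}
\def\tr{\mathbf{tr}}
\def\diag{\mathbf{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The Least Degree of the Distance Equation\\ for the Set of Defective Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The critical values of the squared Frobenius distance from a generic matrix $A\in\mathbb R^{n\times n}$ to the smooth part of the hypersurface of matrices with a multiple eigenvalue are the zeros of an equation of degree $n(n-1)$, found by Uteshev, Kalinina and Goncharova. We prove that no inner product on $\mathbb R^{n\times n}$ leads to an equation of smaller degree, and we find all the inner products for which the degree equals $n(n-1)$. Each of them gives the Frobenius equation again, written for a scalar multiple of a matrix similar to $A$. For $n\ne4$, every other inner product gives degree at least $(n-1)(n+2)$, and this bound is attained. We also construct matrices for which the $n(n-1)$ zeros of the Frobenius equation are positive and have arbitrarily large consecutive ratios. It follows that in every norm, Euclidean or not, there is an open set of matrices with at least $n(n-1)$ distinct real stationary values of the distance.

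\medskip
\textbf{Keywords:} Wilkinson's problem, distance equation, Euclidean distance degree, lower bound

\textbf{MSC 2020:} 15A18, 15A60, 14P05, 58E05
\end{abstract}

\section{Introduction}
\label{SIntro}

Wilkinson \cite{Wilkinson} related the sensitivity of the eigenvalues of a matrix $A$ to its distance $d(A,\mathbb D)$ from the set $\mathbb D$ of matrices with a multiple eigenvalue. For complex perturbations, this distance is described by Malyshev's singular value formula \cite{Malyshev} and by the coalescence of pseudospectra \cite{AlamBora,ABBO}. Its geometry is discussed in \cite{LipEdel}, a numerical method for real perturbations is given in \cite{Butta}, and a recent survey is \cite{NofPol}.

An algebraic approach for real matrices was started in \cite{KalUt} and led to the following result of Uteshev, Kalinina and Goncharova \cite{UKG}.

\begin{theorem}\label{ThUKG}
For a generic $A\in\mathbb R^{n\times n}$, the critical values of the squared Frobenius distance from $A$ to the matrices with one real double eigenvalue are zeros of the polynomial
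\begin{equation}\label{eqF}
\mathcal F(z):=\mathcal D_{\lambda}\left(\det\left[(A-\lambda I)(A-\lambda I)^{\top}-zI\right]\right)/z^n ,
\end{equation}
and $\deg\mathcal F=n(n-1)$.
\end{theorem}

The degree governs the cost of the method, and it is already $870$ for $n=30$. The Frobenius norm, however, is only one way to measure a perturbation. One may attach weights to rows, columns or entries, or take any other inner product, and each choice has its own distance equation. We ask whether some choice makes this equation simpler.

The degree in question is the Euclidean distance degree of $\mathbb D$ in the sense of \cite{DHOST}, and the corresponding polynomial is studied for general varieties in \cite{OttSod}. For symmetric matrices with a multiple eigenvalue and the Frobenius norm, the degree is found in \cite{BKL}. Its dependence on the inner product is expressed in topological terms in \cite{AluHar,MRW}, but these formulas do not say how small it can be.

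The closest earlier work is that of Kozhasov, Muniz, Qi and Sodomaco \cite{KMQS}, who proposed minimizing the degree over inner products for rank one tensors. They showed that the Frobenius product is a local minimum and conjectured that it is a global one. For rank one $k\times l$ matrices they proved the sharp lower bound $\min(k,l)$ by Morse theory.

By duality, our problem concerns the rank one matrices of trace zero. The mod $2$ Betti numbers of this real manifold add up to at most $2n$, so the Morse inequalities alone cannot give a quadratic bound. A lower bound for general hyperplane sections of the rank one matrices would not help either, since the degree can drop under specialization. For the Frobenius norm it drops by one half.

In Section \ref{SPrelim}, we define the distance equation for an arbitrary inner product. In Section \ref{SWeight}, we compute its degree exactly for norms with row and column weights.

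Section \ref{SDegree} contains the main result, Theorem \ref{ThMain}. The degree is never less than $n(n-1)$. If it equals $n(n-1)$, then the equation is (\ref{eqF}) written for $cSAS^{-1}$, where the number $c$ and the matrix $S$ depend only on the norm. For $n\ne4$, the next possible degree is $(n-1)(n+2)$.

In Section \ref{SReal}, we show that the number $n(n-1)$ cannot be lowered by discarding nonreal zeros or by using a norm that is not Euclidean. The proof rests on a family of matrices for which all the zeros of (\ref{eqF}) have different orders of magnitude. Section \ref{SEx} gives examples.

\textbf{Notation.} Throughout, $n\ge2$, and $d(A,\mathbb D)$ is the distance under real perturbations. The symbol $\mathcal D_\lambda$ stands for the discriminant in $\lambda$, $|\cdot|$ for the length of a real vector, and $\|\cdot\|_F$ for the Frobenius norm. We put $X\cdot Y:=\tr(X^{\top}Y)$, without conjugation for complex matrices. A Euclidean norm is written as $\|E\|^2=E\cdot\Sigma^{-1}E$, where $\Sigma$ is a symmetric positive definite operator on $\mathbb R^{n\times n}$. Its \textbf{dual form} is
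$$
q(N):=N\cdot\Sigma N .
$$
\emph{Generic} means outside a proper algebraic subset.

\textbf{Remark.} As in \cite{UKG}, the distance equation accounts for the smooth part of $\mathbb D$. For some $A$ the nearest real matrix has two conjugate double eigenvalues and lies outside that part \cite[Section 6]{UKG}. By Theorem \ref{ThIrred}, our lower bounds also hold for any equation that covers this case. Our claims that a bound is attained concern the smooth part only.

\section{Algebraic Preliminaries}
\label{SPrelim}

The facts collected in this section are standard; see \cite{DHOST,OttSod}. Let $Y\subset\mathbb C^{k\times l}\setminus\{0\}$ be a smooth irreducible algebraic cone with its vertex removed. Let $q$ be a positive definite form on $\mathbb R^{k\times l}$, extended to complex matrices as a polynomial. Consider on $Y$ the function
\begin{equation}\label{eqPsi}
\psi_A(N):=2A\cdot N-q(N).
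\end{equation}
Differentiation along rays gives $\psi_A(N)=A\cdot N=q(N)$ at every critical point.

The pairs $(N,A)$ with $N$ critical for $\psi_A$ form an affine bundle $\mathcal E$ over $Y$, which is irreducible and has dimension $kl$. Hence the number of complex critical points is the same for all generic $A$. We denote it by $\delta(Y,q)$, and we put $\delta(\varnothing,q):=0$. It depends only on the restriction of $q$ to $Y$. Two properties will be used repeatedly.
\begin{itemize}
\item[(P1)] For generic $A$, all critical points are nondegenerate, and the pairs $(N,A)$ avoid any prescribed proper subvariety of $\mathcal E$. In particular, the critical values are nonzero if $Y$ has a real point.
\item[(P2)] A nondegenerate critical point survives small changes of $A$ and $q$ and small smooth deformations of $Y$. Thus for \emph{any} $A$ the number of nondegenerate critical points is at most $\delta(Y,q)$, and such small changes cannot decrease $\delta(Y,q)$.
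\end{itemize}
The first follows from Sard's theorem and a dimension count, the second from the implicit function theorem.

\begin{theorem}\label{ThBott}
Let $Z\subset Y$ be a smooth irreducible cone consisting of critical points of the function $A_0\cdot N$ on $Y$. Suppose that the Hessian of this function is nondegenerate in the directions transversal to $Z$. Then, for generic $A_1$ and small $\eta\ne0$, the function $\psi_{A_0+\eta A_1}$ has at least $\delta(Z,q)$ nondegenerate critical points on $Y$. They have the form $\eta N$, where $N$ tends to a point of $Z$ as $\eta\to0$.
\end{theorem}

\textbf{Proof.} One has $\eta^{-1}\psi_{A_0+\eta A_1}(\eta N)=2A_0\cdot N+\eta\psi_{A_1}(N)$, and $A_0\cdot N=0$ on $Z$. Take local coordinates $(x,w)$ on $Y$ with $Z=\{x=0\}$. The equations of criticality in $x$ have a unique small solution $x=O(\eta)$. Substituting it leaves the function $\eta\,[\psi_{A_1}(0,w)+O(\eta)]$. This function has a nondegenerate critical point near each critical point of $\psi_{A_1}$ on $Z$. \qed

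The cone responsible for Wilkinson's problem is
$$
\cN:=\{uv^{\top}\ne0 \mid u,v\in\mathbb C^n,\ u^{\top}v=0\},
$$
and we write $\delta(q):=\delta(\cN,q)$. By the Lagrange rule, a matrix $B$ annihilates the tangent space of $\cN$ at $uv^{\top}$ if and only if
\begin{equation}\label{eqConormal}
Bv=\lambda v,\qquad B^{\top}u=\lambda u\qquad\mbox{for some }\lambda .
\end{equation}
An eigenvalue has left and right eigenvectors with $u^{\top}v=0$ exactly when it is multiple. So the complex hypersurface $\mathbb D$ is the dual variety of $\cN$. By \cite[Theorem 5.2]{DHOST}, for generic $A$ the map $N\mapsto B=A-\Sigma N$ is a bijection from the critical points of $\psi_A$ on $\cN$ to the critical points of $\|A-B\|^2$ on the smooth part of $\mathbb D$. It preserves critical values, since $\|\Sigma N\|^2=q(N)$.

\textbf{Definition.} Let $z_1,\dots,z_{\delta(q)}$ be these critical values. The \textbf{distance equation} of the norm is
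$$
\mathcal F_q(z):=\prod_{j=1}^{\delta(q)}(z-z_j)=0 .
$$

\begin{theorem}\label{ThIrred}
For generic $A$ the numbers $z_j$ are distinct. If a nonzero polynomial $P(A,z)$ satisfies $P(A,d^2(A,\mathbb D))=0$ for all real $A$, then $\deg_zP\ge\delta(q)$.
\end{theorem}

\textbf{Proof.} The gradient of $z_j$ with respect to $A$ is twice the corresponding critical point. So different critical points give different functions $z_j(A)$. As $\mathcal E$ is irreducible, $\mathcal F_q$ is then irreducible over the field of rational functions of $A$. For generic real $A$ near a smooth real point of $\mathbb D$, the number $d^2(A,\mathbb D)$ is one of the $z_j$. Hence the resultant of $P$ and $\mathcal F_q$ vanishes identically, and $\mathcal F_q$ divides $P$. \qed

For $n=3$ we shall also need the following result \cite[Theorem 8.1]{AluHar}, in which $\chi$ is the topological Euler characteristic.

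\begin{theorem}[Aluffi, Harris]\label{ThAH}
Let $Y$ be the cone over a smooth projective variety $X$ on which $q\not\equiv0$. Put $Q:=X\cap\{q=0\}$, and let $H$ be a generic hyperplane. Then
$$
\delta(Y,q)=(-1)^{\dim X}\chi\big(X\setminus(Q\cup H)\big).
$$
\end{theorem}

\section{Distance Equation for Weighted Norms}
\label{SWeight}

\textbf{Definition.} The form $q$ \textbf{splits} if there are real symmetric positive definite matrices $G_1,G_2$ such that
\begin{equation}\label{eqSplit}
q(uv^{\top})=(u^{\top}G_1u)(v^{\top}G_2v)\quad\mbox{whenever }u^{\top}v=0 .
\end{equation}

This is the case for every norm $\|W_1EW_2\|_F$ with nonsingular weights $W_1,W_2$. For $n=2$ every form splits. Indeed, $u$ is then determined by $v$ up to a factor, and a positive binary quartic is a product of two positive quadratic forms.

\begin{theorem}\label{ThSplit}
Let (\ref{eqSplit}) hold, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $G_1G_2$. If $\nu$ is the number of pairs $i<j$ with $\mu_i\ne\mu_j$, then
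$$
\delta(q)=n(n-1)+2\nu .
$$
\end{theorem}

\textbf{Proof.} By separate linear substitutions in $u$ and $v$ and a singular value decomposition, we reduce the problem to
$$
\psi_A=2u^{\top}Av-(u^{\top}u)(v^{\top}v)\quad\mbox{subject to}\quad u^{\top}Mv=0 ,
$$
where $M=\diag(m_1,\dots,m_n)$ and $m_i=\mu_i^{-1/2}$.

For the upper bound we follow \cite{UKG}. Let $A$ be generic and put $L:=A-\lambda M$. The Lagrange equations are
$$
Lv=(v^{\top}v)u,\qquad L^{\top}u=(u^{\top}u)v ,
$$
and the critical value is $z=(u^{\top}u)(v^{\top}v)\ne0$. The symmetric matrix $LL^{\top}-zI$ annihilates $u$, so its adjugate is a multiple of $uu^{\top}$. Moreover,
$$
u^{\top}\frac{\partial(LL^{\top})}{\partial\lambda}u=-2(u^{\top}u)\,u^{\top}Mv=0 .
$$
Thus $\lambda$ is a multiple zero of $\Phi(\lambda,z):=\det(LL^{\top}-zI)$, and $z$ is a zero of $\mathcal D_\lambda(\Phi)$. This discriminant is not identically zero, as one sees for diagonal $A$.

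The $2n$ zeros of $\Phi$ in $\lambda$ are the eigenvalues of
$$
\begin{bmatrix}M^{-1}A&0\\0&M^{-1}A^{\top}\end{bmatrix}+\sqrt z\begin{bmatrix}0&M^{-1}\\M^{-1}&0\end{bmatrix}.
$$
Both summands are diagonalizable, so the Bauer--Fike theorem applies for small and for large $z$. As $z\to0$, the zeros form $n$ pairs with differences $O(|z|^{1/2})$. Hence $z^n$ divides $\mathcal D_\lambda(\Phi)$. As $z\to\infty$, the zeros are $\pm\sqrt z/m_i+O(1)$, so
$$
\deg_z\mathcal D_\lambda(\Phi)\le\binom{2n}2-2\left[\binom n2-\nu\right]=n^2+2\nu .
$$
The critical values are distinct and nonzero. Therefore $\delta(q)\le n(n-1)+2\nu$.

For the lower bound take $A=\diag(a_1,\dots,a_n)$ with generic $a_i$. Fix $i<j$ and let $u,v$ be supported on $\{i,j\}$. Then $(v_i,v_j)$ is a multiple of $(m_ju_j,-m_iu_i)$. Eliminating the factor of proportionality reduces $\psi_A$ to
$$
\frac{(a_im_j-a_jm_i)^2}{m_i^2+m_j^2+m_i^2s^2+m_j^2s^{-2}},\qquad s:=u_i/u_j .
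$$
This function has two nondegenerate critical points with $s^2=m_j/m_i$. If $m_i\ne m_j$, it has two more with $s^2=-m_j/m_i$. All of them satisfy the Lagrange equations of the full problem. Every remaining pair of variables $(u_k,v_k)$ adds to the Hessian a diagonal block with determinant $4[z-(a_k-\lambda m_k)^2]$. This is nonzero, because $z$ and $\lambda$ do not depend on $a_k$. We have found $n(n-1)+2\nu$ nondegenerate critical points, and (P2) completes the proof. \qed

For $M=I$, the proof shows that the zeros of (\ref{eqF}) for generic $A$ are exactly the $n(n-1)$ critical values.

\section{Degree of the Distance Equation}
\label{SDegree}

It remains to treat the forms that do not split. We first show that the failure of (\ref{eqSplit}) can be seen on a $2\times2$ block.

\begin{theorem}\label{ThLocal}
Let $n\ge4$. Suppose that for all mutually orthogonal planes $U,V\subset\mathbb R^n$ the function $q(uv^{\top})$ on $U\times V$ is a product of a function of $u$ and a function of $v$. Then $q$ splits.
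\end{theorem}

\textbf{Proof.} Let $v,v'$ be nonzero real vectors. By assumption, the ratio
$$
\rho(v,v'):=q(uv^{\top})/q(uv'^{\top})
$$
is the same for all nonzero real $u$ orthogonal to both. Any three vectors have a common nonzero orthogonal vector. Hence $\rho(v,v')=h(v)/h(v')$, where $h(v):=\rho(v,v_0)$ and $v_0$ is fixed. So $q(uv^{\top})=g(u)h(v)$ for all real $u\perp v$, with a suitable function $g$.

The restriction of $h$ to any hyperplane is thus a positive definite quadratic form. Any three vectors lie in a hyperplane, so $h(v+v')-h(v)-h(v')$ is bilinear, and $h$ is a positive definite quadratic form on $\mathbb R^n$. The same holds for $g$. The identity extends to complex points, since the real points are Zariski dense in $\cN$. \qed

Denote by $\cR_{k,l}$ the cone of complex $k\times l$ matrices of rank one. Smaller matrices are regarded as upper left corners of larger ones. We call a positive definite form \textbf{mixed} if its restriction to $\cR_{2,2}$ is not a product $g(u)h(v)$. For such forms, the bound $\min(k,l)$ of \cite{KMQS} can be raised.

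\begin{theorem}\label{ThBlock}
If $k,l\ge2$ and $q$ is mixed, then $\delta(\cR_{k,l},q)\ge\min(k,l)+2$.
\end{theorem}

\textbf{Proof.} Let first $k=2$; the case $l=2$ is symmetric. Write $q(uv^{\top})=v^{\top}P(u)v$, where $P$ is a symmetric matrix of binary quadratic forms. Cancel the greatest common divisor of the entries of the adjugate of $P$. This gives
$$
P(u)R(u)=\pi(u)I ,
$$
where the entries of $R$ are real forms with no common zero in $\mathbb{CP}^1$, and $\pi$ is a real form of degree $D=\deg R+2$. Since $P(u)$ is positive definite for real $u\ne0$, the form $\pi$ has no real zeros. So $D$ is even, and $\pi$ has $s\ge2$ distinct zeros. If $D=2$, then $P=\pi R^{-1}$ with $R$ constant, and $q$ is not mixed. Hence $D\ge4$.

Let $A$ be generic. Eliminating $v=P^{-1}A^{\top}u$ from $\psi_A$ leaves the rational function
$$
\varphi(u)=u^{\top}AR(u)A^{\top}u/\pi(u)
$$
of degree $D$ on $\mathbb{CP}^1$. By the Riemann--Hurwitz formula, it has $2D-2-(D-s)\ge4$ critical points outside its poles, counted with multiplicity. Each gives a critical point of $\psi_A$, and by (P1) they are all simple.

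For $k,l\ge3$, apply Theorem \ref{ThBott} to $A_0\cdot N=u_kv_l$ and $Z=\cR_{k-1,l-1}$, with $A_1$ real and $A=A_0+\eta A_1$ generic. It gives $\delta(\cR_{k-1,l-1},q)$ critical points that tend to zero with $\eta$. The maximum of $\psi_A$ over real matrices of rank one stays away from zero and gives one more. The claim follows by induction. \qed

For a nonsingular real $k\times k$ matrix $M$, put
$$
\cR(M):=\{N\in\cR_{k,k}\mid M\cdot N=0\}.
$$
This cone is empty for $k=1$, and smooth and irreducible for $k\ge2$. We now let such a section break into two components. The pattern of the next formula, including the factor $2$, is familiar from the classical theory of limits of dual varieties; cf.\ \cite{Kleiman}.

\begin{theorem}\label{ThSection}
Let positive definite forms $q_\eps$ on $\mathbb R^{(k+1)\times(k+1)}$ tend to a positive definite form $q$ as $\eps\to0$. Then for small $\eps>0$
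\begin{multline*}
\delta\big(\cR(\diag(\eps M,1)),q_\eps\big)\ \ge\ \delta(\cR_{k,k+1},q)+\delta(\cR_{k+1,k},q)\\
+2\,\delta(\cR_{k,k},q)+\delta(\cR(M),q).
\end{multline*}
\end{theorem}

\textbf{Proof.} Fix a generic $A$. Write $N=\binom ux\binom vy^{\top}$ with scalar $x,y$, and normalize one entry of $u$ to be $1$. Then $x$, $y$ and $w:=uv^{\top}\in\cR_{k,k}$ are local coordinates. The constraint becomes
$$
xy+\eps\,\omega(w)=0,\qquad\omega(w):=M\cdot w .
$$
By (P1), the critical points on $\cR_{k,k+1}=\{x=0\}$ have $y\ne0$ and $w\ne0$. Near them the constraint defines a smooth deformation of $\{x=0\}$, so they survive by (P2). The same holds for $\cR_{k+1,k}$. This accounts for the first two terms.

The other critical points have small $x$ and $y$. With subscripts denoting derivatives of the function (\ref{eqPsi}), the Lagrange system is
$$
\psi_x=\mu y,\qquad\psi_y=\mu x,\qquad\psi_w=\mu\eps\,\omega_w,\qquad xy+\eps\,\omega=0 .
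$$
Divide the last equation by $\eps$ and substitute $(x,y)=\sqrt\eps\,(x',y')$, $\mu=\tau/\sqrt\eps$. As $\eps\to0$, the system tends to
$$
\psi_x=\tau y',\qquad\psi_y=\tau x',\qquad\psi_w=0,\qquad x'y'=-\omega ,
$$
where the derivatives are taken at $(0,0,w)$. The third equation says that $w$ is critical on $\cR_{k,k}$. At such points $\psi_x\psi_y\omega\ne0$ by (P1). Each of them therefore gives two simple solutions, with $\tau^2=-\psi_x\psi_y/\omega$.

The substitution $(x,y)=\eps(x',y')$, $\mu=\tau/\eps$ leads instead to
$$
\psi_x=\tau y',\qquad\psi_y=\tau x',\qquad\psi_w=\tau\omega_w,\qquad\omega=0 .
$$
The last two equations say that $w$ is critical on $\cR(M)$. Here $\tau\ne0$, since $\omega\ne0$ at the critical points on $\cR_{k,k}$. So each such $w$ gives one simple solution.

Simple solutions persist for small $\eps$ and give nondegenerate critical points. Points from different groups have different limits, so all the points found are distinct. \qed

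\begin{cor}\label{CorSection}
Let $k\ge2$ and let $q$ be mixed. Then, for all $T$ in a nonempty open set of nonsingular real $k\times k$ matrices,
$$
\delta(\cR(T),q)\ge b_k:=2k(k-1)+8(k-2).
$$
\end{cor}

\textbf{Proof.} The cones $\cR_{1,l}$ and $\cR_{l,1}$ are punctured linear spaces, for which $\delta=1$. So Theorem \ref{ThSection} with $k=1$ gives $b_2=4$. By Theorem \ref{ThBlock}, each further step adds at least $4(k+2)=b_{k+1}-b_k$. The set of suitable $T$ is open by (P2). \qed

We now find two such sections inside $\cN$. They come from an involution whose two eigenspaces almost coincide.

\begin{theorem}\label{ThNonsplit}
If $n\ge4$ and $q$ does not split, then $\delta(q)\ge n(n-1)+8n-30$.
\end{theorem}

\textbf{Proof.} Put $m:=\lfloor n/2\rfloor$ and divide the indices into blocks of sizes $m$, $m$ and $n-2m$. For even $n$, everything relating to the third block is to be omitted. Let $\hat q$ be the restriction of $q$ to the submatrix with rows in blocks $2,3$ and columns in blocks $1,3$. By Theorem \ref{ThLocal}, after an orthogonal change of basis we may assume that $\hat q$ is mixed.

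Choose a generic real $m\times m$ matrix $T$ with $\delta(\cR(T),\hat q)\ge b_m$, and put
$$
A_\eps:=\begin{bmatrix}0&T^{-1}&0\\ \eps^2T&0&0\\0&0&\eps\end{bmatrix},\qquad\mbox{so that}\quad A_\eps^2=\eps^2I .
$$
We shall find three groups of critical points.

\emph{The first group.} Let $\mathcal S$ be the compact manifold of real $N\in\cN$ with $q(N)=1$. For real $A$ and $N\in\mathcal S$ one has $\psi_A(tN)=2t\,A\cdot N-t^2$. So critical points of $A\cdot N$ on $\mathcal S$ with value $s>0$ correspond to real critical points of $\psi_A$ with value $s^2$, and nondegeneracy is preserved.

Map $[w]\in\mathbb{RP}^{m-1}$ to the positive multiple of $uv^{\top}$ lying in $\mathcal S$, where $u=(w,0,0)$ and $v=(0,Tw,0)$. Since $u^{\top}A_0v=|w|^2$, there is $c_0>0$ with $A_0\cdot N\ge3c_0$ on the image. Let $A$ be a generic real matrix with $|(A-A_0)\cdot N|<c_0$ on $\mathcal S$, and let $c_1\in[c_0,2c_0]$ be a regular value of $A\cdot N$. The set
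$$
\mathcal W:=\{N\in\mathcal S\mid A\cdot N\ge c_1\}
$$
contains the image of $\mathbb{RP}^{m-1}$. On $\mathcal W$ one has $A_0\cdot N>0$, so the first block of $u$ is nonzero. Its direction defines a left inverse to our map. Hence the mod $2$ Betti numbers of $\mathcal W$ add up to at least $m$. By the Morse inequalities \cite{Milnor}, $\psi_A$ has at least $m$ critical points with values not less than $c_0^2$.

\emph{The second group.} Substitute
$$
N=\eps^2uv^{\top},\qquad u=(\eps T^{\top}r,\ p,\ \sqrt\eps\,\beta),\qquad v=(x,\ \eps Ty,\ \sqrt\eps\,\gamma),
$$
and normalize one entry of $p$ to be $1$. The constraint $u^{\top}v=0$ becomes
$$
r^{\top}Tx+p^{\top}Ty+\beta\gamma=0 .
$$
As $\eps\to0$, the function $\eps^{-4}\psi_{A_\eps}(N)$ tends locally uniformly to
$$
\left[2p^{\top}Tx-\hat q(px^{\top})\right]+2r^{\top}Ty+2\beta\gamma .
$$
The expression in brackets is $\psi_T$ on $\cR_{m,m}$. By Theorem \ref{ThBlock} it has at least $m+2$ critical points. Together with $r=y=0$ and $\beta=\gamma=0$, each of them is critical for the limit problem, with zero multiplier.

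The Hessian at such a point is the direct sum of three forms. These are the Hessian of $\psi_T$, a multiple of $\beta\gamma$, and a multiple of $r^{\top}Ty$ restricted to the hyperplane $r^{\top}Tx+p^{\top}Ty=0$. With respect to the form $r^{\top}Ty$, this hyperplane is the orthogonal complement of the vector $(r,y)=(p,x)$. The value of the form at that vector is $p^{\top}Tx$, a critical value of $\psi_T$, which is nonzero by (P1). So the Hessian is nondegenerate. For small $\eps$, the function $\psi_{A_\eps}$ therefore has at least $m+2$ nondegenerate critical points with values $O(\eps^4)$.

\emph{The third group.} Write $u=u_++u_-$ and $v=v_++v_-$, using the left and right eigenspaces of $A_\eps$ for the eigenvalues $\pm\eps$. On $\cN$ one has $u_+^{\top}v_++u_-^{\top}v_-=0$, whence
$$
A_\eps\cdot N=-2\eps\,u_-^{\top}v_-=2\eps\,u_+^{\top}v_+ .
$$
The variables $(u_-,v_-)$ are transversal coordinates for the cone $Z_+:=\{u_-=v_-=0\}$ in $\cN$. Likewise $(u_+,v_+)$ are transversal coordinates for $Z_-:=\{u_+=v_+=0\}$. Thus Theorem \ref{ThBott} applies to each of these disjoint cones. The eigenspaces are parametrized by
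\begin{align*}
u_+&=(\eps T^{\top}p,\ p,\ \beta),&v_+&=(x,\ \eps Tx,\ \gamma),&u_+^{\top}v_+&=2\eps\,p^{\top}Tx+\beta\gamma,\\
u_-&=(-\eps T^{\top}p,\ p,\ 0),&v_-&=(x,\ -\eps Tx,\ 0),&u_-^{\top}v_-&=-2\eps\,p^{\top}Tx .
\end{align*}
In these coordinates the restrictions of $q$ tend to $\hat q$ as $\eps\to0$. The cone $Z_-$ is $\cR(T)$. The cone $Z_+$ is $\cR(T)$ for even $n$ and $\cR(\diag(2\eps T,1))$ for odd $n$. By (P2) and Theorems \ref{ThBlock} and \ref{ThSection}, for small $\eps$
$$
\delta(Z_-,q)\ge b_m,\qquad\delta(Z_+,q)\ge b_{n-m}.
$$

Now fix a small $\eps>0$ and a generic real $A_1$. Take $A=A_\eps+\eta A_1$ with small $\eta$ such that $A$ is generic. The first group has critical values at least $c_0^2$, while the values in the other two groups are small. As $\eta\to0$, the points of the second group have nonzero limits and those of the third tend to zero. So the groups are disjoint, and
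$$
\delta(q)\ge m+(m+2)+b_m+b_{n-m}=n(n-1)+8n-30
$$
for both parities of $n$. \qed

For $n=3$ there are no mutually orthogonal planes, and a different argument is needed.

\begin{theorem}\label{ThThree}
If $n=3$ and $q$ does not split, then $\delta(q)\ge10$.
\end{theorem}

\textbf{Proof.} We use Theorem \ref{ThAH} for $X=\{u^{\top}v=0\}\subset\mathbb{CP}^2\times\mathbb{CP}^2$. The fibres of the projection $X\to\mathbb{CP}^2$, $(u,v)\mapsto v$, are lines. On each of them $q$ is a binary quadratic form, and its discriminant $\Delta(v)$ is a real sextic without real zeros.

Every complex line and every real plane curve of odd degree has a real point. So the curve $\{\Delta=0\}$ contains no line and has at most three components. Its multiple components form a real curve of degree at most $3$, which must be empty or a smooth conic $\{h(v)=0\}$. Let $\kappa\in\{2,3\}$ be the multiplicity of this conic, and put $\kappa:=1$ if there is none.

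Suppose that the surface $Q$ contains infinitely many fibres. They then lie over a multiple component, so $h(v)$ divides $q$ on $X$. The quotient has bidegree $(2,0)$ and is a quadratic form in $u$. Thus $q$ splits, contrary to the assumption. Hence $Q$ contains a finite number $f$ of fibres, and it is reduced. The number $f$ is even by conjugation. Counting points in the fibres gives
\begin{equation}\label{eqChi}
\chi(Q)=6-\chi(\{\Delta=0\})+f\ \ge\ 2 ,
\end{equation}
since a connected curve with at most three components has $\chi\le4$.

The surface $Q$ is not singular along a fibre. Otherwise $\Delta$ would have two conjugate points of multiplicity at least $4$, and would vanish on the line through them. Near a singular point outside the $f$ fibres, $Q$ has the local equation $t^2=\Delta(v)$. So the one-dimensional part $\Gamma$ of its singular set is empty if $\kappa=1$. Otherwise $\Gamma$ projects birationally onto the conic. The same reasoning applies to the other projection, so $\deg\Gamma=2+2=4$.

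By Bertini's theorem, the curve $Q\cap H$ is singular only at $\Gamma\cap H$, where it has singularities of type $t^2=s^{\kappa}$. Its Milnor numbers therefore add up to $4(\kappa-1)$. The surface $X\cap H$ is the plane blown up at three points, so $\chi(X\cap H)=6=\chi(X)$. The curve $Q\cap H$ has twice the anticanonical class, and a smooth curve of this class has $\chi=-12$. Consequently
$$
\delta(q)=\chi(Q)-\chi(Q\cap H)=\chi(Q)+12-4(\kappa-1).
$$
By (\ref{eqChi}), this is at least $10$ if $\kappa\le2$, and it equals $8+f$ if $\kappa=3$.

It remains to exclude $\kappa=3$, $f=0$. The normalization of $Q$ would then be the double plane branched along a conic, which is $\mathbb{CP}^1\times\mathbb{CP}^1$. Let $H_u,H_v$ be the classes of lines in the two planes. Their pullbacks have types $(a,b)$ and $(1,1)$, with integer $a,b$. The class of $Q$ in $X$ is $2H_u+2H_v$, whence
$$
2ab=H_u^2\cdot Q=2,\qquad a+b=H_uH_v\cdot Q=4 .
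$$
These equations have no integer solution. \qed

\begin{theorem}\label{ThMain}
Let $n\ge2$, and let $q$ be the dual form of a Euclidean norm on $\mathbb R^{n\times n}$.
\begin{itemize}
\item[(a)] The distance equation has degree $\delta(q)\ge n(n-1)$.
\item[(b)] Equality holds if and only if there are $c>0$ and a nonsingular real $S$ such that
\begin{equation}\label{eqMin}
q(uv^{\top})=c^{-2}\,|S^{-\top}u|^2\,|Sv|^2\quad\mbox{for all real }u\perp v .
\end{equation}
For generic $A$, the zeros of the distance equation are then those of the polynomial (\ref{eqF}) computed for $cSAS^{-1}$.
\item[(c)] Otherwise $\delta(q)\ge(n-1)(n+2)$ if $n\ne4$, and $\delta(q)\ge14$ if $n=4$. The value $(n-1)(n+2)$ occurs for every $n$.
\end{itemize}
\end{theorem}

\textbf{Proof.} If $q$ does not split, then $n\ge3$. Theorems \ref{ThNonsplit} and \ref{ThThree} give the bounds in (c), since $8n-30\ge2(n-1)$ for $n\ge5$.

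If $q$ splits, apply Theorem \ref{ThSplit}. Either $\nu=0$ or $\nu\ge n-1$, and $\nu=n-1$ occurs when all the $\mu_i$ but one are equal. As $G_1G_2$ is diagonalizable, $\nu=0$ means that $G_1G_2=c^{-2}I$ for some $c>0$. With $G_2=S^{\top}S$, this is (\ref{eqMin}). The substitution $N\mapsto c^{-1}S^{-\top}NS^{\top}$ preserves $\cN$ and then turns $\psi_A$ into the Frobenius function (\ref{eqPsi}) of the matrix $cSAS^{-1}$. \qed

\section{Real Zeros and Arbitrary Norms}
\label{SReal}

For Frank's matrix of order $30$, only $102$ of the $870$ zeros of (\ref{eqF}) are real \cite[Section 5]{UKG}. One might therefore hope for a norm in which the number of \emph{real} critical values is always much smaller than $n(n-1)$. We show that no such norm exists.

Call positive numbers \textbf{$K$-separated} if, of any two of them, one exceeds $K$ times the other.

\begin{theorem}\label{ThLacunary}
For every $n\ge2$ and $K>1$ there is a nonempty open set of matrices $A\in\mathbb R^{n\times n}$ with distinct real eigenvalues for which the polynomial (\ref{eqF}) has exactly $n(n-1)$ zeros, all positive and with $K$-separated square roots.
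\end{theorem}

\textbf{Proof.} For real $\lambda$, let $\sigma_1(\lambda)\le\sigma_2(\lambda)\le\dots$ be the singular values of $A-\lambda I$. Call $s>0$ a \emph{turning value} if it is the maximum or the minimum of some $\sigma_j$ on a compact interval and is not attained at the ends. Turning values persist, with small changes, under uniformly small perturbations of $\sigma_j$.

The square of a turning value is a zero of (\ref{eqF}). Indeed, at the point of extremum either $\sigma_j$ is simple and has zero derivative, or two of the Lipschitz factors of $\prod_i(\sigma_i^2(\lambda)-s^2)$ vanish. In both cases this polynomial has a multiple zero. So it suffices to find one matrix with distinct real eigenvalues and $n(n-1)$ turning values that are $K$-separated. The generic matrices near it then form the required set.

We prescribe the spectra in advance. Let $\Lambda>16^nK$. Choose monic polynomials $f_n,f_{n-2},\dots$ of degrees $n,n-2,\dots$ with positive zeros, as follows. In the list formed by the zeros of $f_n$, then those of $f_{n-2}$, and so on, every number is $\Lambda$ times the preceding one. We construct by induction a matrix with characteristic polynomial $f_k$ and with $k(k-1)$ turning values that are $K$-separated. For $k=0$ and $k=1$ there is nothing to prove.

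Let $A'$ be such a matrix of order $k-2$. Denote its eigenvalues by $a_j$ and its unit left and right eigenvectors by $u_j,v_j$. Define a vector $y$ by $u_j^{\top}y=R^{\,j}$, where $R$ is large. Expansion in partial fractions gives real $\alpha,\gamma$ and a real vector $x$ such that
$$
r(\lambda):=\frac{f_k(\lambda)}{f_{k-2}(\lambda)}=\lambda^2-\alpha\lambda-\gamma-x^{\top}(\lambda I-A')^{-1}y .
$$
For every $t>0$, the matrix
$$
A(t):=\begin{bmatrix}0&0&t^{-3}\\ ty&A'&0\\ t^3\gamma&t^2x^{\top}&\alpha\end{bmatrix}
$$
has characteristic polynomial $f_{k-2}\,r=f_k$, as one sees by taking the Schur complement of the middle block.

Let $t\to0$ with $\lambda$ bounded. Use the entry $t^{-3}$ to clear the rest of the first row and the last column of $A(t)-\lambda I$. This multiplies the singular values by $1+O(t^3)$. Up to such factors, $\sigma_k=t^{-3}$, and $\sigma_1,\dots,\sigma_{k-1}$ are the singular values of
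\begin{equation}\label{eqL}
\begin{bmatrix}A'-\lambda I&ty\\ t^2x^{\top}&O(t^3)\end{bmatrix}.
\end{equation}
In particular,
\begin{equation}\label{eqProd}
\sigma_1\cdots\sigma_{k-1}=t^3|f_k(\lambda)|\,(1+O(t^3)).
\end{equation}
The turning values come from four sources. All limits below are locally uniform.

(i) The global minimum of $\sigma_k$ is a turning value, and it is at least $t^{-3}$.

(ii) The functions $\sigma_2,\dots,\sigma_{k-1}$ tend to the singular values of $A'-\lambda I$. This gives $(k-2)(k-3)$ turning values of order $1$, and they are $K$-separated.

(iii) Put $\lambda=a_j+t\xi$. At $t=0$ the matrix (\ref{eqL}) has left and right kernels of dimension two. Its two least singular values, divided by $t$, tend to those of the compression of its first order term to these kernels, namely of
$$
\begin{bmatrix}-\xi\,u_j^{\top}v_j&R^{\,j}\\0&0\end{bmatrix}.
$$
Together with (\ref{eqProd}), this gives
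$$
\frac{\sigma_2}t\to\theta_j(\xi):=\sqrt{\xi^2(u_j^{\top}v_j)^2+R^{2j}},\qquad\frac{\sigma_1}{t^2}\to\frac{c_j}{\theta_j(\xi)} .
$$
Here $c_j>0$ is $|f_k(a_j)|$ divided by the product of the nonzero singular values of $A'-a_jI$, so it does not depend on $R$. Since $u_j^{\top}v_j\ne0$, both limits have a strict extremum at $\xi=0$. We obtain $k-2$ turning values asymptotic to $tR^{\,j}$ and $k-2$ asymptotic to $t^2c_jR^{-j}$. We fix $R$ so large that each of the two families is $K$-separated.

(iv) Away from the points $a_j$, formula (\ref{eqProd}) gives $\sigma_1/t^3\to|r|$. Let $w_1<\dots<w_k$ be the zeros of $r$, let $w_{k+1}<\dots<w_{2k-2}$ be its poles, and put $w_{2k-1}:=\infty$. We compare $|r|$ with
$$
\hat r(\lambda):=\prod_{i=1}^{k}\max(\lambda,w_i)\Big/\prod_{i=k+1}^{2k-2}\max(\lambda,w_i).
$$
For $\lambda\ge w_1$, the slope of $\log\hat r$ against $\log\lambda$ lies between $1$ and $k$. For positive $\lambda,w$ one has $|\lambda-w|\le\max(\lambda,w)$. If $\lambda/w\notin(1/2,2)$, one also has $|\lambda-w|\ge\frac12\max(\lambda,w)$. It follows that each of the numbers
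$$
\max_{[w_{i-1},w_i]}|r|\quad(2\le i\le k),\qquad\min_{(w_i,w_{i+1})}|r|\quad(k<i\le2k-2)
$$
lies between $4^{-k}\hat r(w_i)$ and $4^k\hat r(w_i)$. To bound the maximum from below, use $\lambda=w_i/2$; to bound the minimum from above, use $\lambda=2w_i$. Since $\hat r(w_{i+1})\ge\Lambda\hat r(w_i)$, these $2k-3$ numbers are $K$-separated. They give $2k-3$ turning values of order $t^3$.

For small $t$, values of different orders in $t$ are $K$-separated as well. The total number of turning values is
$$
1+(k-2)(k-3)+2(k-2)+(2k-3)=k(k-1),
$$
which completes the induction. \qed

Now let $\|\cdot\|$ be any norm on $\mathbb R^{n\times n}$, with dual norm $\|N\|_*:=\max_{\|E\|=1}E\cdot N$.

\textbf{Definition.} A number $s>0$ is a \textbf{stationary value} of the distance from $A$ to $\mathbb D$ if there are a real matrix $B$ and a real $N=uv^{\top}\in\cN$ satisfying (\ref{eqConormal}) such that
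$$
\|A-B\|=s,\qquad(A-B)\cdot N=s\,\|N\|_* .
$$

At a smooth point $B$ of $\mathbb D$, this means that the tangent hyperplane supports the ball of radius $s$ centred at $A$. For a Euclidean norm, it means that $s^2$ is the value of $\psi_A$ at a real critical point. So in the Frobenius norm a generic matrix has at most $n(n-1)$ stationary values.

\begin{theorem}\label{ThNorm}
For every $n\ge2$ and $C>1$ there is a nonempty open set of matrices $A\in\mathbb R^{n\times n}$ that have at least $n(n-1)$ distinct stationary values in each norm satisfying
\begin{equation}\label{eqEquiv}
C^{-1}\|E\|_F<\|E\|<C\|E\|_F\quad\mbox{for }E\ne0 .
\end{equation}
In particular, such an open set exists for every norm.
\end{theorem}

\textbf{Proof.} We compare level sets, as in the stability theorem for persistent homology \cite{CEH}. Take a generic $A$ from Theorem \ref{ThLacunary} with $K=4C^2$. On the manifold of real $N\in\cN$ with $\|N\|_F=1$, consider the functions
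$$
\varphi_F(N):=A\cdot N,\qquad\varphi(N):=A\cdot N/\|N\|_* .
$$
Let $s^2$ be a zero of (\ref{eqF}), with $s>0$. It is the value of the Frobenius function $\psi_A$ at exactly one critical point. That point is real, since its conjugate has the same value. So $\varphi_F$ has exactly one critical point on the level $s$, and this point is nondegenerate. There are no other critical values of $\varphi_F$ in $[s/(2C^2),\,2C^2s]$.

Assume first that $\|\cdot\|_*$ is smooth outside the origin. We claim that $\varphi$ has a critical value in the interval $J_s:=[s/(2C),\,2Cs]$. Put $U_a:=\{\varphi_F\ge a\}$ and $V_a:=\{\varphi\ge a\}$. By (\ref{eqEquiv}),
$$
U_{2C^2s}\subset V_{2Cs}\subset U_{2s}\subset U_{s/2}\subset V_{s/(2C)}\subset U_{s/(2C^2)} .
$$
Consider the induced maps in homology. The maps $U_{2C^2s}\to U_{2s}$ and $U_{s/2}\to U_{s/(2C^2)}$ are isomorphisms. Hence $V_{2Cs}\to U_{2s}$ is surjective and $U_{s/2}\to V_{s/(2C)}$ is injective. If the claim were false, then $V_{2Cs}\to V_{s/(2C)}$ would be an isomorphism. The surjection and the injection just found would then be bijective, and so would $U_{2s}\to U_{s/2}$. This is impossible, because $U_{s/2}$ is obtained from $U_{2s}$, up to homotopy, by attaching one cell.

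Let $N$ be a critical point of $\varphi$ with value $s'\in J_s$, and let $E$ be the gradient of $\|\cdot\|_*$ at $N$. Then $\|E\|=1$ and $E\cdot N=\|N\|_*$. The matrix $B:=A-s'E$ annihilates the tangent space of $\cN$ at $N$. Thus $s'$ is a stationary value.

In general, approximate $\|\cdot\|_*$ by smooth norms for which (\ref{eqEquiv}) still holds. The corresponding triples $(B,N,s')$ lie in a compact set, and any limit point gives a stationary value in $J_s$. The $n(n-1)$ intervals $J_s$ are disjoint by the choice of $K$. \qed

\section{Examples}
\label{SEx}

Condition (\ref{eqMin}) holds for the norms $c\|SES^{-1}\|_F$. It restricts the dual form only on $\cN$, so it also holds for some other norms.

\begin{example}
Find the distance equation for the norm
$$
\|E\|^2=\alpha\left\|\frac{E+E^{\top}}2\right\|_F^2+\beta\left\|\frac{E-E^{\top}}2\right\|_F^2,\qquad\alpha,\beta>0 .
$$
\end{example}

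\textbf{Solution.} The dual form is the same expression with coefficients $1/\alpha$ and $1/\beta$. For real $N\in\cN$ one has $\tr(N^2)=0$, so the symmetric and skew-symmetric parts of $N$ have equal Frobenius norms. Hence (\ref{eqMin}) holds with $S=I$ and $c^2=2\alpha\beta/(\alpha+\beta)$. The distance equation is $\mathcal F(z/c^2)=0$. \qed

\begin{example}
Find the degree of the distance equation for the norm $\|WE\|_F$, where $W$ is diagonal with positive diagonal entries.
\end{example}

\textbf{Solution.} Here $G_1=W^{-2}$ and $G_2=I$. By Theorem \ref{ThSplit}, every pair of rows with different weights adds $2$ to the degree. Changing the weight of a single row gives $(n-1)(n+2)$, and distinct weights give $2n(n-1)$. For $n=30$ these numbers are $928$ and $1740$. By Theorem \ref{ThMain}, no inner product on $\mathbb R^{30\times30}$ gives a degree below $870$ or strictly between $870$ and $928$. \qed

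\textbf{Remark.} For a generic inner product, the degree is the sum of the polar degrees of $\cN$ \cite[Theorem 5.4]{DHOST}. It is then at least $\deg\cN=\binom{2n-2}{n-1}$, which grows exponentially with $n$.

\section{Conclusion}
\label{SConclus}

The distance equation of \cite{UKG} has the least possible degree among all inner products. Up to scaling and similarity, it is the only distance equation of that degree. For every norm, the number $n(n-1)$ is also a lower bound for the largest number of real stationary values that a matrix can have.

Two questions remain open. For $n=4$ we have shown only that the second smallest degree lies between $14$ and $18$. We have also not treated complex perturbations, for which \cite[Section 7]{UKG} announces an additional equation of degree $n(n-1)(n-2)/2$. We do not know whether another Hermitian inner product can lower the total degree in that problem.

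\end{document}
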